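# Graph-preserving transformers are universal in every dimension except four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what is forced on a transformer by the requirement that it map functions to functions. Furuya, Mis, Dokmanić, de Hoop and Lassas encode a function on a $d$-dimensional domain by a measure on its graph, and call an in-context map *graph-preserving* if it sends each such measure to another one. Their function graph transformers achieve this by prescribing the output positions in advance. We drop that restriction and prove a rigidity theorem: the output position of a token may depend on the whole context, but never on the token's own value. This classifies the graph-preserving maps that keep distinct tokens distinct, a class that contains the solution operator of the two-dimensional Euler equations. We then ask whether every map in this class can be approximated, uniformly over all inputs and locally uniformly in position, by softmax transformers that are themselves exactly graph-preserving. On the cube, the answer is yes if and only if $d\ne4$. For $d\neq4$, one attention head suffices. For $d=4$, a generic volume-preserving change of variables stays at positive distance from all graph-preserving transformers, whatever their size.

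## 1 Introduction

This paper examines the constraint that makes a transformer an operator between function spaces: its output must again be the graph of a function. Let $\Omega=(-1,1)^d$, $K=[-L,L]^n$ and $X=\overline\Omega\times K$, and let $\lambda$ be normalized Lebesgue measure on $\overline\Omega$. Following Furuya et al. [2026a], a function $h\in\mathcal C:=C(\overline\Omega;K)$ is represented by its graph measure
$$\gamma_h=(\mathrm{id},h)_\#\lambda ,$$
the continuum limit of the tokens $(x_j,h(x_j))$. An *in-context map* is a continuous map
$$\Gamma=(\Gamma^{(x)},\Gamma^{(y)}):\mathcal P(X)\times X\to X,$$
where $\mathcal P(X)$ carries the Wasserstein distance $W_1$. It acts on measures by the continuous map $G_\Gamma(\mu)=\Gamma(\mu,\cdot)_\#\mu$. It is *graph-preserving* if
$$\text{for every }h\in\mathcal C\text{ there is }J_\Gamma(h)\in\mathcal C\text{ with }G_\Gamma(\gamma_h)=\gamma_{J_\Gamma(h)}.\tag{P}$$

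A function graph transformer has the form $(\Phi(x),\widehat p(\mu,x))$, where $\Phi$ is a fixed volume-preserving diffeomorphism. This form guarantees (P), but it is not necessary. An incompressible fluid, for example, carries its vorticity along a flow that depends on the vorticity. Two questions arise. Which motions of the tokens does (P) allow? Can finite transformers approximate these motions while satisfying (P) exactly?

The first question has the same answer in every dimension. The answer to the second depends on whether $d=4$.

**Prior work.** Furuya et al. [2025] showed that transformers approximate every in-context map uniformly. Their approximants need not satisfy (P) when the target does. Furuya et al. [2026a, Theorem 1] obtained graph-preserving approximants for targets of the form $(x,\widehat p(\mu,x))$. Their Lemma 1 reduces (P) to that form under Lipschitz hypotheses on $J_\Gamma$, which exclude even the identity operator. Furuya et al. [2026b] proved $W_1$-universality for measure-to-measure operators under a uniform level set condition, with no constraint on the structure of the outputs.

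A related literature concerns invertible networks, which have no context and are invertible by design. It includes approximation of diffeomorphisms [Ishikawa et al., 2022], approximation by measure-preserving networks [Zhu et al., 2021], and invertible approximation of maps between manifolds [Puthawala et al., 2022]. Rouhvarzi and Kratsios [2025] approximate a compactly supported homeomorphism by neural flows when $d\ge5$, without a volume constraint.

The role of dimension four for a single homeomorphism is classical. Compactly supported homeomorphisms of $\mathbb R^d$ can be smoothed when $d\ne4$ [Munkres, 1960; Connell, 1963; Müller, 2014], and the smoothing can preserve volume [Oh, 2006; Sikorav, 2007]. In dimension four, even bi-Lipschitz approximation can fail [Donaldson and Sullivan, 1989]. These results do not apply to transformers directly. Property (P) says nothing about invertibility, and the context ranges over an infinite-dimensional set.

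### Our contributions

**1. Rigidity.** Under (P), a token's destination cannot depend on its own value (Theorem 1). This classifies the graph-preserving maps that do not merge tokens, with no assumption beyond continuity (Corollary 1).

**2. Forced invertibility.** A Lipschitz graph-preserving map moves positions by a locally bi-Lipschitz embedding wherever it retains any dependence on the token's value (Theorem 2).

**3. Universal approximation for $d\ne4$.** Every non-merging graph-preserving map is a limit of exactly graph-preserving softmax transformers (Theorem 3).

**4. Failure for $d=4$.** For an open dense set of volume-preserving homeomorphisms $\Theta$, the operator $h\mapsto h\circ\Theta^{-1}$ admits no such approximation (Theorem 4).

## 2 Graph measures and their limits

An MLP will always mean a finite ReLU network. A *softmax transformer* is an in-context map built from MLPs and attention layers
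$$(\mu,z)\mapsto z+\sum_{\ell=1}^H\mathsf W^\ell\,\frac{\int e^{\langle \mathsf Q^\ell z,\mathsf K^\ell z'\rangle}\,\mathsf V^\ell z'\,d\mu(z')}{\int e^{\langle \mathsf Q^\ell z,\mathsf K^\ell z'\rangle}\,d\mu(z')}$$
by finitely many compositions $(\Gamma_2\diamond\Gamma_1)(\mu,z)=\Gamma_2(\Gamma_1(\mu,\cdot)_\#\mu,\Gamma_1(\mu,z))$. For fixed $\mu$, it is Lipschitz in $z\in X$.

Let $\mathcal Y\subset\mathcal P(X)$ be the compact convex set of measures with first marginal $\lambda$, known as Young measures. It is classical that graph measures are dense in $\mathcal Y$. We need a version with finitely many continuous parameters, proved in Appendix B. Put $I=[0,1]$.

**Lemma 1.** *For every $\delta>0$ there are $k\in\mathbb N$, an MLP $\phi:\mathbb R^{d+n}\to\mathbb R^k$ and a continuous map $I^k\ni t\mapsto h_t\in\mathcal C$ with the following property. If $\tau(\mu)$ denotes $\int\phi\,d\mu$ clipped coordinatewise to $I^k$, then*
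$$W_1(\gamma_{h_{\tau(\mu)}},\mu)\le\delta\qquad\text{for all }\mu\in\mathcal Y.$$

For any MLP $F$ that maps $I^k\times X$ into $X$, the map
$$(\mu,z)\mapsto F(\tau(\mu),z)\tag{1}$$
is a softmax transformer. Indeed, an MLP produces $(z,\phi(z),0)$, one head with $\mathsf Q=\mathsf K=0$ writes $\int\phi\,d\mu$ into the last block, and a second MLP clips and applies $F$. The use of a single average follows Lanthaler et al. [2023].

The support of $\gamma_h$ is the graph $\mathbf G(h)$. Taking supports in (P) gives
$$\Gamma(\gamma_h,\mathbf G(h))=\mathbf G(J_\Gamma(h)).\tag{2}$$
We compare graph-preserving maps both on tokens and on outputs. For compact $C\subset\overline\Omega$, put
$$\|\Gamma-\Gamma'\|_C=\sup_{\mu\in\mathcal Y,\ z\in C\times K}|\Gamma(\mu,z)-\Gamma'(\mu,z)|,$$
$$\Delta(\Gamma,\Gamma')=\sup_{h\in\mathcal C}\ d_H\big(\mathbf G(J_\Gamma(h)),\mathbf G(J_{\Gamma'}(h))\big),$$
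where $d_H$ is the Hausdorff distance. The first is the tokenwise error controlled in the proofs of Furuya et al. [2025, 2026a]. The second depends only on the two operators. By (2), $\Delta(\Gamma,\Gamma')\le\|\Gamma-\Gamma'\|_{\overline\Omega}$.

**Remark 1.** The $W_1$ distance between outputs cannot detect where tokens go. Let $G:\mathcal Y\to\mathcal Y$ have modulus of continuity $\omega$, and put $q(t,x)=h_{\tau(G(\gamma_{h_t}))}(x)$. The map $(x,q(\tau(\mu),x))$ moves no token, and its output is within $\delta+\omega(\delta)$ of $G(\mu)$ for all $\mu\in\mathcal Y$. Approximating $q$ by an MLP gives $W_1$-universality in every dimension. This is a variant of the construction of Furuya et al. [2026b].

## 3 Rigidity of graph-preserving maps

On the input $h$, the token at $x$ is sent to the position
$$T_h(x)=\Gamma^{(x)}\big(\gamma_h,(x,h(x))\big).$$
A motion that depends on the value, such as $x\mapsto x+h(x)$, folds some graphs. One might expect that a map which sees the entire context could anticipate and avoid such folds. It cannot. The proofs for this section are in Appendix C.

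**Theorem 1.** *Let $\Gamma$ be an in-context map satisfying at least one of the following conditions:*

*(a) $(T_h)_\#\lambda=\lambda$ for all $h\in\mathcal C$;*

*(b) $T_h$ is injective for all $h\in\mathcal C$.*

*Then $\Gamma^{(x)}$ is independent of $y$ on $\mathcal Y\times X$. That is,*
$$\Gamma(\mu,(x,y))=\big(\Phi_\mu(x),\,p(\mu,x,y)\big)\qquad\text{for }\mu\in\mathcal Y,\tag{3}$$
*with $\Phi$ and $p$ jointly continuous.*

Property (P) implies (a). Case (b) shows that the conclusion is not an artifact of fixing the marginal to be $\lambda$.

**Definition 1.** An in-context map is *non-merging* if $\Gamma(\gamma_h,\cdot)$ is injective on $\mathbf G(h)$ for every $h\in\mathcal C$.

Function graph transformers are non-merging. So is any in-context map that is injective in the token, such as the flow of a context-dependent Lipschitz vector field.

**Corollary 1.** *Every graph-preserving map has the form (3) with $(\Phi_\mu)_\#\lambda=\lambda$. An in-context map is graph-preserving and non-merging if and only if it has the form (3) and each $\Phi_{\gamma_h}$, $h\in\mathcal C$, is a volume-preserving homeomorphism of $\overline\Omega$. In that case*
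$$J_\Gamma(h)\big(\Phi_{\gamma_h}(x)\big)=p(\gamma_h,x,h(x)).\tag{4}$$

Graph-preserving maps can merge tokens. For example, $(\Phi(x),0)$ satisfies (P) for every continuous volume-preserving $\Phi$, including a tent map. For Lipschitz maps, merging can occur only where the token's value is discarded.

**Theorem 2.** *Let $\Gamma$ be graph-preserving, let $\mu\in\mathcal Y$, and suppose that $\Phi_\mu$ is Lipschitz. Let $U$ be the open set of $x\in\Omega$ for which $p(\mu,x,\cdot)$ is not constant. Then $\Phi_\mu^{-1}(\Phi_\mu(x))=\{x\}$ for every $x\in U$, and $\Phi_\mu|_U$ is a locally bi-Lipschitz embedding.*

No modulus of continuity in $\mu$ is assumed.

## 4 Universal approximation of graph-preserving maps

We now approximate the maps classified in Corollary 1 without leaving their class.

**Theorem 3.** *Let $d\ne4$, and let $\Gamma$ be graph-preserving and non-merging. For every $\varepsilon>0$ and every compact $C\subset\Omega$, there is a graph-preserving, non-merging softmax transformer $\Gamma^{\rm tran}$ with a single attention head such that*
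$$\|\Gamma^{\rm tran}-\Gamma\|_C\le\varepsilon .$$
*If every $\Phi_\mu$ fixes $\partial\Omega$ pointwise, one may take $C=\overline\Omega$, and then $\Delta(\Gamma^{\rm tran},\Gamma)\le\varepsilon$.*

*Moreover, $\Gamma^{\rm tran}$ moves positions by a volume-preserving homeomorphism for every $\mu\in\mathcal P(X)$.*

The approximation is uniform over the non-compact set $\mathcal C$. The last assertion covers empirical measures, so distinct sample points remain distinct at every resolution.

Lemma 1 reduces the theorem to the following statement. Both are proved in Appendix D.

**Proposition 1.** *Let $d\ne4$, and let $\Phi_t$, $t\in I^k$, be volume-preserving homeomorphisms of $\overline\Omega$, jointly continuous in $(t,x)$. For every $\varepsilon>0$ and compact $C\subset\Omega$, there is an MLP $\Psi$ such that, for all $t\in I^k$, the map $\Psi(t,\cdot)$ is a volume-preserving homeomorphism of $\overline\Omega$ within $\varepsilon$ of $\Phi_t$ on $C$. If all $\Phi_t$ fix $\partial\Omega$ pointwise, one may take $C=\overline\Omega$.*

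Approximating each $\Phi_t$ separately is not enough, because interpolation between the approximants can destroy injectivity and volume preservation. We join them instead by short paths of diffeomorphisms obtained from the rescaling trick of Alexander [1923]. We then restore the volume, and replace the resulting flow by commutators of ReLU shears.

## 5 Inexpressibility results for transport operators

For an operator that transports values, the output graphs reveal the motion of the tokens. The next lemma and Theorem 4 are proved in Appendix E.

**Lemma 2.** *Let $\Gamma=(\Phi_\mu(x),p(\mu,x,y))$ and $\Gamma^*=(\Theta_\mu(x),y)$ be graph-preserving, with $\Delta(\Gamma,\Gamma^*)\le\varepsilon<L/2$. Then, for every constant function $a\in\mathcal C$ and every $x\in\overline\Omega$,*
$$|\Phi_{\gamma_a}(x)-\Theta_{\gamma_a}(x)|\le\varepsilon,\qquad\text{and } p(\gamma_a,x,\cdot)\text{ is not constant}.$$

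### 5.1 The Euler equations require context-dependent positions

Let $d=2$ and $n=1$. For $\mu\in\mathcal Y$, let $\omega_\mu(x)$ be the conditional mean of $y$ given $x$. Let $\Theta_\mu$ be the time-one flow map of the incompressible Euler solution in the square with initial vorticity $\omega_\mu$ [Yudovich, 1963]. Odd reflection reduces this problem to the torus.

If $\mu_j\to\mu$, then $\omega_{\mu_j}\to\omega_\mu$ weakly-$*$. The velocities are uniformly bounded and log-Lipschitz, so the flows are equicontinuous. Each of their limits is the flow of a bounded-vorticity solution with datum $\omega_\mu$, and uniqueness gives $\Theta_{\mu_j}\to\Theta_\mu$ uniformly. By Tietze's theorem, $\Gamma^*=(\Theta_\mu(x),y)$ extends to an in-context map. It is graph-preserving and non-merging, and $J_{\Gamma^*}$ is the solution operator for the vorticity. Thus Theorem 3 applies to it.

A constant vorticity $a$ gives a steady flow with velocity proportional to $a$. Hence $\Theta_{\gamma_a}\ne\mathrm{id}=\Theta_{\gamma_0}$ for small $a\ne0$. By Lemma 2, every graph-preserving $\Gamma$ whose position map is independent of the context satisfies
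$$\Delta(\Gamma,\Gamma^*)\ge\tfrac12\min\{L,\|\Theta_{\gamma_a}-\mathrm{id}\|_\infty\}>0 .$$

### 5.2 Dimension four

Let $\mathcal H$ be the group of volume-preserving homeomorphisms of $\overline\Omega$ that fix $\partial\Omega$ pointwise, with the uniform distance. For $\Theta\in\mathcal H$, the map $\Gamma_\Theta(\mu,(x,y))=(\Theta(x),y)$ is graph-preserving and non-merging. Its operator is $h\mapsto h\circ\Theta^{-1}$.

**Theorem 4.** *Let $d=4$. For every $\Theta$ in an open dense subset of $\mathcal H$, there are $\varepsilon_0>0$ and a compact $C\subset\Omega$ such that*
$$\|\Gamma-\Gamma_\Theta\|_C\ge\varepsilon_0\qquad\text{and}\qquad\Delta(\Gamma,\Gamma_\Theta)\ge\varepsilon_0$$
*for all graph-preserving $\Gamma$ with $\Gamma(\gamma_0,\cdot)$ Lipschitz. This includes every graph-preserving softmax transformer.*

The theorem allows any depth, any latent dimension and any locally Lipschitz activation. The intermediate layers need not preserve graphs or be invertible. By Furuya et al. [2025], transformers do approximate $\Gamma_\Theta$ uniformly. Theorem 4 says that every sufficiently accurate one violates (P) on some continuous input.

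## 6 Conclusions

Graph preservation allows the context to steer a volume-preserving motion of the domain, and it forbids any dependence of that motion on a token's own value. For non-merging maps there is no further constraint. Exactly graph-preserving softmax transformers are dense in this class if and only if $d\ne4$.

The results have several limitations. They concern the cube and give no rates. Theorem 3 does not cover targets that merge tokens, and its convergence is only locally uniform when the boundary moves. The counterexamples in dimension four are neither smooth nor explicit, and by Remark 1 they are invisible to a $W_1$ loss.

## A Basic notions

A *LIP embedding* is a locally bi-Lipschitz embedding. We use the following published results.

**(T1) Consequences of the stable homeomorphism theorem** [Fisher, 1960; Kirby, 1969; Quinn, 1982]. Every orientation-preserving homeomorphism of $S^m$, $m\ge1$, is isotopic to the identity. Every orientation-preserving embedding of an open ball of $\mathbb R^4$ into $\mathbb R^4$ agrees near the center with a compactly supported homeomorphism of $\mathbb R^4$.

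**(T2) Smoothing** [Munkres, 1960, for $d\le3$; Connell, 1963, and Müller, 2014, for $d\ge5$]. If $d\ne4$, every compactly supported homeomorphism of $\mathbb R^d$ is a locally uniform limit of $C^\infty$ diffeomorphisms of $\mathbb R^d$.

**(T3) Lipschitz deformation, valid in every dimension** [Sullivan, 1979; Tukia and Väisälä, 1981]. Let $W\subset\mathbb R^m$ be open, let $A\subset W$ be compact, and let $A'\subset W$ be a compact neighborhood of $A$. Suppose that LIP embeddings $g_j:W\to\mathbb R^m$ converge locally uniformly to the inclusion. Then, for large $j$, there are LIP embeddings $g_j':W\to\mathbb R^m$ with the same limit such that $g_j'=\mathrm{id}$ on $A$ and $g_j'=g_j$ outside $A'$.

**(T4) Exotic four-manifolds** [Donaldson and Sullivan, 1989, Theorem 2]. There are closed connected smooth 4-manifolds that are homeomorphic but not quasiconformally equivalent. In particular, they are not bi-Lipschitz homeomorphic.

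**(T5) Homeomorphic measures** [Oxtoby and Ulam, 1941]. Let two finite Borel measures of equal mass on a closed box be nonatomic, positive on nonempty open sets, and zero on the boundary. Then some homeomorphism of the box, fixing the boundary pointwise, pushes one to the other.

**(T6) Poincaré lemma with compact supports** [Bott and Tu, 1982, §4]. Let $B$ be an open box. A function in $C_c^\infty(B)$ with integral zero equals $\operatorname{div}w$ for some $w\in C_c^\infty(B;\mathbb R^d)$. For $d\ge2$, a divergence-free field in $C_c^\infty(B;\mathbb R^d)$ equals
$$\sum_{i<j}(\partial_jH_{ij}\,e_i-\partial_iH_{ij}\,e_j),\qquad H_{ij}\in C_c^\infty(B).\tag{5}$$
The primitives are given by explicit linear integral operators, so smooth dependence on parameters and common compact supports are retained.

We also use the construction of Moser [1965]. If $\rho^0,\rho^1$ are smooth positive densities with $\rho^0-\rho^1=\operatorname{div}w$ and $w\in C_c^\infty(B;\mathbb R^d)$, then the time-one flow of
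$$w/\big((1-s)\rho^0+s\rho^1\big),\qquad s\in I,\tag{6}$$
is supported in $B$ and pushes $\rho^0\lambda$ to $\rho^1\lambda$.

Finally, stability of the Brouwer degree on small balls gives the following fact.

**(F)** Let $g_j$ be embeddings of a manifold $W$ without boundary into a manifold of the same dimension, converging locally uniformly to an embedding $g$. Then each compact subset of $g(W)$ lies in $g_j(W)$ for large $j$, and $g_j^{-1}\to g^{-1}$ uniformly on it.

## B Proof of Lemma 1

Put $r=\delta/4$. Divide $\overline\Omega$ into $N$ congruent cubes $Q_i$ of diameter at most $r$. Let $s_i:Q_i\to I$ be the first coordinate, rescaled affinely onto $I$. Choose $y_1,\dots,y_m\in K$ and a continuous partition of unity $\beta_1,\dots,\beta_m$ on $K$, with $\beta_j$ supported within distance $r$ of $y_j$.

Let $k=Nm$. For $t=(t_{ij})\in I^k$ and $x\in Q_i$, put $u_t(x)=y_j$, where $j$ is the least index with $s_i(x)\le t_{i1}+\dots+t_{ij}$. If there is no such index, take $j=m$. The map $t\mapsto u_t$ is Lipschitz into $L^1(\lambda)$.

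For $\mu\in\mathcal Y$, put
$$\tau^0_{ij}(\mu)=N\int\mathbf 1_{Q_i}(x)\beta_j(y)\,d\mu .$$
These numbers are nonnegative, and $\sum_j\tau^0_{ij}=1$. The piece $\mathbf 1_{Q_i}\beta_j\mu$ of $\mu$ has the same mass as the piece of $\gamma_{u_{\tau^0(\mu)}}$ over the $j$-th slab of $Q_i$. Coupling these pieces gives $W_1(\gamma_{u_{\tau^0(\mu)}},\mu)\le2r$.

Replace each $\mathbf 1_{Q_i}$ by a continuous function close to it in $L^1(\lambda)$, and approximate the resulting integrands uniformly on $X$ by an MLP $\phi$. Every $\mu\in\mathcal Y$ has marginal $\lambda$, so $\sup_{\mathcal Y}|\tau-\tau^0|$ can be made arbitrarily small. We may thus assume $\|u_{\tau(\mu)}-u_{\tau^0(\mu)}\|_{L^1(\lambda)}\le r$.

Extend $u_t$ by zero and mollify it to obtain $h_t$. Since $K$ is convex and contains $0$, we have $h_t\in\mathcal C$, and $t\mapsto h_t$ is continuous in the uniform norm. The set $\{u_t\}$ is compact in $L^1$, so one mollifier gives $\|h_t-u_t\|_{L^1(\lambda)}\le r$ for all $t$. The inequality $W_1(\gamma_u,\gamma_v)\le\|u-v\|_{L^1(\lambda)}$ completes the proof. ∎

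## C Proofs in Section 3

We will bend a graph through two prescribed tokens. For $h\in\mathcal C$ and $z_i=(x_i,y_i)\in X$ with $|x_1-x_2|\ge2r>0$, put
$$h[z_1,z_2;r](x)=h(x)+\sum_{i=1}^2\big(1-|x-x_i|/r\big)_+\,(y_i-h(x)).$$
This function lies in $\mathcal C$, and its graph contains $z_1$ and $z_2$. It is symmetric in $z_1,z_2$ and depends continuously on $(z_1,z_2,r)$. Its graph measure is within $O(r^d)$ of $\gamma_h$, uniformly in $h,z_1,z_2$.

### C.1 Proof of Theorem 1

**Case (a).** The hypothesis says that $G_\Gamma(\gamma_h)\in\mathcal Y$ for all $h$. By Lemma 1 and continuity, $G_\Gamma(\mathcal Y)\subset\mathcal Y$.

Suppose that the conclusion fails. Then some coordinate $f$ of $\Gamma^{(x)}$ satisfies
$$f(\mu_0,(x_0,y_-))<c<f(\mu_0,(x_0,y_+))$$
for some $\mu_0\in\mathcal Y$, $x_0\in\overline\Omega$, $y_\pm\in K$ and $c\in\mathbb R$. Let $B$ be the intersection of $\overline\Omega$ with a small closed ball about $x_0$. Let $\mathcal N$ be the weakly compact convex set of nonnegative measures on $B\times K$ with first marginal $\lambda|_B$. For $\nu\in\mathcal N$, put
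$$\mu_\nu=\mu_0|_{(\overline\Omega\setminus B)\times K}+\nu\in\mathcal Y.$$
Since $W_1(\mu_\nu,\mu_0)\le\lambda(B)\operatorname{diam}X$, we can take $B$ so small that
$$f(\mu_\nu,(x,y_-))<c<f(\mu_\nu,(x,y_+))\qquad\text{for all }x\in B,\ \nu\in\mathcal N.\tag{7}$$

Define
$$Z(\nu)=\Big\{\nu'\in\mathcal N:\ \int|f(\mu_\nu,z)-c|\,d\nu'(z)=0\Big\}.$$
These sets are convex. The graph of $Z$ is closed, because the integral is jointly continuous in $(\nu,\nu')$.

They are also nonempty. By (7), for each $x\in B$ there is a first point $y(x)$ on the segment from $y_-$ to $y_+$ with $f(\mu_\nu,(x,y(x)))=c$. Its parameter along the segment is lower semicontinuous in $x$, so $y(\cdot)$ is Borel. Then $(\mathrm{id},y(\cdot))_\#(\lambda|_B)\in Z(\nu)$.

A correspondence with closed graph and nonempty convex values on a compact convex subset of a locally convex Hausdorff space has a fixed point [Glicksberg, 1952]. Hence there is $\nu\in Z(\nu)$. The first marginal of $G_\Gamma(\mu_\nu)$ then gives mass at least $\lambda(B)>0$ to a hyperplane. This contradicts $G_\Gamma(\mu_\nu)\in\mathcal Y$.

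**Case (b).** Fix $h\in\mathcal C$, $x_0\in\Omega$, $y_\pm\in K$ and $0<r<\operatorname{dist}(x_0,\partial\Omega)$. For $\theta=(\xi,s)\in S^d\subset\mathbb R^d\times\mathbb R$, put
$$z(\theta)=\Big(x_0+r\xi,\ \tfrac{1+s}2y_++\tfrac{1-s}2y_-\Big).$$
Let $\mu_\theta$ be the graph measure of $h[z(\theta),z(-\theta);r|\xi|]$ if $\xi\ne0$, and let $\mu_\theta=\gamma_h$ if $\xi=0$. The map $\theta\mapsto\mu_\theta$ is even and continuous, including at the two poles.

Apply the Borsuk–Ulam theorem to $\theta\mapsto\Gamma^{(x)}(\mu_\theta,z(\theta))\in\mathbb R^d$. It gives $\theta$ with
$$\Gamma^{(x)}(\mu_\theta,z(\theta))=\Gamma^{(x)}(\mu_\theta,z(-\theta)).$$
If $\xi\ne0$, two distinct tokens of one graph have the same destination, contrary to (b). Thus $\xi=0$, and
$$\Gamma^{(x)}(\gamma_h,(x_0,y_+))=\Gamma^{(x)}(\gamma_h,(x_0,y_-)).$$
Continuity and Lemma 1 extend this identity to all $\mu\in\mathcal Y$ and $x_0\in\overline\Omega$. ∎

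### C.2 Proof of Corollary 1

Under (P), case (a) gives (3) and $G_\Gamma(\mathcal Y)\subset\mathcal Y$. The first marginal of $G_\Gamma(\mu)$ is $(\Phi_\mu)_\#\lambda$, so $\Phi_\mu$ preserves $\lambda$. Its image is compact and has full measure, so it is onto.

If $\Phi_{\gamma_h}(x_1)=\Phi_{\gamma_h}(x_2)$, then by (2) the two output tokens coincide. For a non-merging map this forces $x_1=x_2$, so $\Phi_{\gamma_h}$ is a homeomorphism.

Conversely, let each $\Phi_{\gamma_h}$ be a volume-preserving homeomorphism. Then $\Gamma$ is non-merging, and (4) defines a function $J_\Gamma(h)\in\mathcal C$. Moreover, $G_\Gamma(\gamma_h)=(\mathrm{id},J_\Gamma(h))_\#(\Phi_{\gamma_h})_\#\lambda=\gamma_{J_\Gamma(h)}$. ∎

### C.3 Proof of Theorem 2

Write $\Phi=\Phi_\mu$, and let $\Lambda$ be its Lipschitz constant. Degree theory was applied to Lipschitz maps with controlled preimages of balls by Dymond et al. [2018]. The additional difficulty here is that inserting a token changes the context. Step 2 deals with this.

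**Step 1: Local degrees.** Suppose that $m$ distinct points have the image $w$. For small $r$, their $r$-balls are disjoint, at least a fraction $2^{-d}$ of each lies in $\overline\Omega$, and these parts are mapped into $B(w,\Lambda r)$. Volume preservation gives $m\le(2\Lambda)^d$. Thus all fibers are finite, and the local degree
$$\iota(x)=\deg\big(\Phi,B(x,r),\Phi(x)\big),\qquad r\text{ small},$$
is defined for each $x\in\Omega$.

For a closed ball $E\subset\Omega$, volume preservation and the area formula give
$$|E|\le|\Phi^{-1}(\Phi(E))|=|\Phi(E)|\le\int_E|\det D\Phi|.$$
Hence the set $R\subset\Omega$ where $\Phi$ is differentiable with $|\det D\Phi|\ge1$ has full measure. On $R$ we have $\iota=\pm1$.

**Step 2: If $x_1\in U$ and $\iota(x_1)\ne0$, the fiber of $x_1$ is a single point.** Suppose that $\Phi(x_2)=\Phi(x_1)=w$ with $x_2\ne x_1$. Choose a ball $B\Subset\Omega$ about $x_1$ with $\overline B\cap\Phi^{-1}(w)=\{x_1\}$. Fix $y_1,y_2\in K$, and take $h^j\in\mathcal C$ with $\gamma_{h^j}\to\mu$.

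For $\xi\in\overline B$ and large $j$, let $\mu^j_\xi$ be the graph measure of $h^j[(\xi,y_1),(x_2,y_2);1/j]$. Then $\mu^j_\xi\to\mu$ uniformly in $\xi$. The continuous maps
$$F_j(\xi)=\Phi_{\mu^j_\xi}(\xi)-\Phi_{\mu^j_\xi}(x_2)$$
therefore converge to $\Phi-w$ uniformly on $\overline B$. Since $\iota(x_1)\ne0$, the map $F_j$ has a zero $\xi_j$ for large $j$. Necessarily $\xi_j\to x_1$.

By (2), two tokens of one graph with the same destination receive the same value. Thus
$$p(\mu^j_{\xi_j},\xi_j,y_1)=p(\mu^j_{\xi_j},x_2,y_2).$$
In the limit, $p(\mu,x_1,y_1)=p(\mu,x_2,y_2)$. As $y_1$ is arbitrary, this contradicts $x_1\in U$.

**Step 3: The degree is nonzero throughout $U$.** Let $x\in U$. Choose a ball $B\Subset U$ about $x$ whose closure meets the fiber of $x$ only in $x$. For $x'\in R\cap B$ close to $x$, we have $\iota(x)=\deg(\Phi,B,\Phi(x'))$. By Step 2, $x'$ is the only preimage of $\Phi(x')$, so this degree equals $\iota(x')=\pm1$. Step 2 now applies to $x$. By invariance of domain, $\Phi|_U$ is an open embedding.

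**Step 4: The inverse is locally Lipschitz.** For $d=1$, this follows from local monotonicity and $|\Phi'|\ge1$ almost everywhere.

For $d\ge2$, we have $|D\Phi|^d\le\Lambda^d|\det D\Phi|$ almost everywhere, so $\Phi$ is quasiconformal on each component of $U$. Its inverse is then quasiconformal, and hence absolutely continuous on almost every coordinate line [Väisälä, 1971, §§31–34]. Since $\Phi$ is Lipschitz, $\Phi(R\cap U)$ has full measure in $\Phi(U)$. On that set $|D(\Phi^{-1})|\le\Lambda^{d-1}$. Thus the inverse is locally Lipschitz. ∎

## D Proofs in Section 4

A *family* over $I^k$ is a jointly continuous collection $f=(f_t)_{t\in I^k}$ of homeomorphisms of $\mathbb R^d$, all supported in one compact subset of $\Omega$. It is *smooth* if it is $C^\infty$ in $(t,x)$ and each $f_t$ is a diffeomorphism. Families are composed and inverted at each $t$. Put
$$\|f-g\|=\sup_{t,x}|f_t(x)-g_t(x)|,\qquad \operatorname{dis}(f)=\|f-\mathrm{id}\|.$$
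Composition is continuous in this distance. Moreover, $\operatorname{dis}$ is subadditive and invariant under inversion, and $\|f-g\|=\operatorname{dis}(fg^{-1})$.

For $0<r\le1$, define
$$f_{(r)}(x)=rf(x/r),\qquad f^{[r]}=(f_{(r)})^{-1}\circ f.$$
Since $\operatorname{dis}(f_{(r)})=r\operatorname{dis}(f)$, we have
$$f^{[1]}=\mathrm{id},\qquad\operatorname{dis}(f^{[r]})\le2\operatorname{dis}(f),\qquad\|f^{[r]}-f\|=r\operatorname{dis}(f).\tag{8}$$
The supports of all $f^{[r]}$ lie in one compact subcube of $\Omega$. If $f$ preserves volume, so does $f^{[r]}$. If $f$ is smooth, then $f^{[r]}$ is smooth jointly in $(r,t,x)$.

### D.1 Smoothing with parameters

**Lemma 3.** *If $d\ne4$, every family is a uniform limit of smooth families.*

*Proof.* We use induction on $k$.

Let $k=0$, and let $f$ be supported in $[-a,a]^d$ with $a<1$. By (8), it suffices to approximate $f^{[r]}$ for each $r$. Choose a diffeomorphism $c$, compactly supported in $\Omega$, with $c(x)=rx$ on $[-a,a]^d$. Then $f^{[r]}=cf^{-1}c^{-1}f$. Take diffeomorphisms $g_j\to f$ from (T2). By (F), the diffeomorphisms $cg_j^{-1}c^{-1}g_j$ are eventually supported in one compact subset of $\Omega$, and they converge uniformly to $f^{[r]}$.

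For $k\ge1$, write the family as $f_s$, $s\in I$, where each $f_s$ is a family over $I^{k-1}$. Given $\varepsilon>0$, choose $0=s_0<\dots<s_m=1$ such that $\|f_s-f_{s_{j-1}}\|\le\varepsilon$ for $s\in[s_{j-1},s_j]$. By induction, there are smooth families $g^j$ with $\|g^j-f_{s_j}\|\le\varepsilon$. Put $b^j=g^j(g^{j-1})^{-1}$, so that $\operatorname{dis}(b^j)\le3\varepsilon$.

Choose smooth functions $r_j:I\to[r,1]$ equal to $1$ on $[0,s_{j-1}]$ and to $r$ on $[s_j,1]$. Then
$$g_s=(b^m)^{[r_m(s)]}\circ\cdots\circ(b^1)^{[r_1(s)]}\circ g^0$$
is a smooth family over $I^k$. By (8), $g_{s_j}\to b^j\cdots b^1g^0=g^j$ as $r\to0$. Fix $r$ so that $\|g_{s_j}-g^j\|\le\varepsilon$ for all $j$.

For $s\in[s_{j-1},s_j]$ we have $g_s=(b^j)^{[r_j(s)]}g_{s_{j-1}}$, so $\|g_s-g_{s_{j-1}}\|\le6\varepsilon$ by (8). Hence $\|g_s-f_s\|\le9\varepsilon$. ∎

This is the only place where $d\ne4$ is used. The induction applies (T2) only to individual members of the family, so the parameters create no further obstruction.

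### D.2 Restoring the volume

The next lemma is a version with parameters of the correction in Oh [2006] and Sikorav [2007].

**Lemma 4.** *For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,d)>0$ with the following property. If $g$ is a smooth family with $W_1((g_t)_\#\lambda,\lambda)\le\delta$ for all $t$, then some smooth volume-preserving family $v$ satisfies $\|v-g\|\le\varepsilon$.*

*Proof.* Choose $\ell>0$ with $2^{d+1}\sqrt d\,\ell\le\varepsilon/2$, and put $B_i=\ell(i+(-1,1)^d)$ for $i\in\mathbb Z^d$. Take a partition of unity $\chi_i\in C_c^\infty(B_i)$, and keep the finitely many indices with $\chi_i\not\equiv0$ on $\Omega$. Choose smooth $\psi_i\ge0$, compactly supported in $\Omega\cap\{\chi_i>0\}$, with $\int\psi_i\,d\lambda=1$. These choices do not depend on $g$.

Write $(g_t)_\#\lambda=\rho_t\lambda$. The densities are smooth and positive, and they equal $1$ outside a compact subset of $\Omega$. The numbers
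$$a_i(t)=\int\chi_i(\rho_t-1)\,d\lambda$$
satisfy $\sum_ia_i=0$ and $|a_i|\le\operatorname{Lip}(\chi_i)\delta$. For small $\delta$ we have $|a_i|\psi_i\le\chi_i/2$.

In the sum $\rho_t=\sum_i\chi_i\rho_t$, replace the terms one at a time by $\chi_i+a_i\psi_i$. All intermediate densities are positive. Each replacement changes the density by a function of integral zero with compact support in the box $B_i\cap\Omega$. By (T6) and (6), it is realized by a smooth family supported in that box.

Order the replacements by the class of $i$ modulo $2$. Boxes in one class are disjoint, so each class moves a point by at most $2\sqrt d\,\ell$. The total displacement is at most $\varepsilon/2$.

The density is now $1+\sum_ia_i\psi_i\ge1/2$. Fix an index $i_0$ and fields $w_i\in C_c^\infty(\Omega;\mathbb R^d)$ with $\operatorname{div}w_i=\psi_i-\psi_{i_0}$. With $w=\sum_ia_iw_i$, the flow (6) brings the density to $1$. It moves points by at most $2\sum_i|a_i|\,\|w_i\|_\infty$, which is at most $\varepsilon/2$ for small $\delta$. Let $v$ be $g$ followed by all these corrections. ∎

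### D.3 Exact realization by ReLU shears

Splitting a divergence-free field into planar Hamiltonian fields goes back to Feng and Shang [1995]. For approximation by shears, see Zhu et al. [2021] and Berger and Turaev [2022]. We need the network to preserve both the volume and the cube exactly, for every parameter.

**Lemma 5.** *Let $d\ge2$. Every smooth volume-preserving family is a uniform limit of volume-preserving families that are MLPs in $(t,x)$.*

*Proof.* **Step 1: Reduction to product Hamiltonians.** Let $v$ be the family. By (8), it suffices to approximate $v^{[r]}$. The path $\sigma\mapsto v^{[1-\sigma(1-r)]}$, $\sigma\in I$, joins the identity to $v^{[r]}$. It is the flow of a smooth divergence-free field $u(t,\sigma,x)$, supported in a fixed compact subset of $\Omega$.

Write $u$ in the form (5). Replace each $H_{ij}$ by a partial sum of its Fourier series in $x_i\in[-1,1]$, multiplied by a cutoff in $C_c^\infty(-1,1)$ that equals $1$ on its support. The resulting fields converge uniformly to $u$, so their flows converge by Grönwall's inequality.

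We may therefore assume that $u$ is a finite sum of fields
$$\beta\,\partial_j\alpha\,e_i-\alpha\,\beta'\,e_j,\qquad i\ne j,\tag{9}$$
where $\beta=\beta(x_i)$ and $\alpha=\alpha(t,\sigma,(x_l)_{l\ne i})$ are smooth. For some $\kappa>0$, the function $\beta$ vanishes when $|x_i|\ge1-2\kappa$, and $\alpha$ vanishes when $|x_l|\ge1-2\kappa$ for some $l\ne i$.

**Step 2: Commutators of shears.** Consider any continuous $\alpha,\beta$ with this dependence on the variables and these vanishing properties. The shears $S^i_\alpha(x)=x+\alpha e_i$ and $S^j_\beta(x)=x+\beta e_j$ are volume-preserving homeomorphisms of $\mathbb R^d$. Put
$$E(\alpha,\beta)=S^i_{-\alpha}\circ S^j_{-\beta}\circ S^i_\alpha\circ S^j_\beta .$$

If $|\alpha|,|\beta|\le\kappa$, then $E(\alpha,\beta)$ is supported in $[-1+\kappa,1-\kappa]^d$. Indeed, if $|x_i|\ge1-\kappa$, then $\beta$ vanishes at every point visited, and the two $\alpha$-shears cancel. If $|x_l|\ge1-\kappa$ for some $l\ne i$, then $\alpha$ vanishes at every point visited, and the two $\beta$-shears cancel.

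For smooth $\alpha,\beta$, Taylor's formula gives
$$E(\eta\alpha,\eta\beta)(x)=x+\eta^2(\beta\,\partial_j\alpha\,e_i-\alpha\,\beta'e_j)+O(\eta^3),$$
uniformly in $(t,\sigma,x)$. Take $\eta=m^{-1/2}$ with $m$ large, and compose these maps over the summands (9) at time $\sigma$. The result is
$$x+m^{-1}u(t,\sigma,x)+O(m^{-3/2}).$$
Now compose over $\sigma=0,1/m,\dots,(m-1)/m$. By the discrete Grönwall inequality, this finite composition of commutators is within $O(m^{-1/2})$ of the time-one flow, uniformly in $(t,x)$.

**Step 3: Replacement by MLPs.** Fix $m$. Let $\zeta$ be one of the finitely many functions $\eta\alpha$ or $\eta\beta$ that occur. Take an MLP $N$, in the same variables as $\zeta$, with $|N-\zeta|\le\delta$ for $t\in I^k$ and spatial variables in $[-1,1]$. After we precompose $N$ with clipping of the spatial variables to $[-1,1]$, this bound holds for all their values. The MLP
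$$\tilde\zeta=(N-\delta)_+-(-N-\delta)_+$$
satisfies $|\tilde\zeta|\le|\zeta|$ and $|\tilde\zeta-\zeta|\le2\delta$.

Replace both occurrences of $\zeta$ in its commutator by $\tilde\zeta$. By Step 2, each commutator remains a volume-preserving family. Their composition is an MLP in $(t,x)$, because the identity $s=s_+-(-s)_+$ lets a ReLU network carry variables forward. It converges uniformly to the composition of Step 2 as $\delta\to0$. ∎

### D.4 Proof of Proposition 1

For $d=1$, either $\Phi_t=\mathrm{id}$ for all $t$ or $\Phi_t=-\mathrm{id}$ for all $t$, and there is nothing to prove. Let $d\ge2$. Composing with a coordinate reflection if necessary, we may assume that all $\Phi_t$ preserve orientation.

Each $\Phi_t$ restricts to a homeomorphism of the sphere $\partial\Omega$. Contract $I^k$ to a point and then apply (T1). This gives jointly continuous homeomorphisms $\varphi_{t,s}$ of $\partial\Omega$, $s\in I$, with $\varphi_{t,0}=\Phi_t|_{\partial\Omega}$ and $\varphi_{t,1}=\mathrm{id}$.

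Write $\varrho=\max_i|x_i|$ and $a=1-2\kappa$, and define a family by
$$f_t(x)=\begin{cases}a\,\Phi_t(x/a),&\varrho\le a,\\ \varrho\,\varphi_{t,(\varrho-a)/\kappa}(x/\varrho),&a\le\varrho\le1-\kappa,\\ x,&\varrho\ge1-\kappa.\end{cases}$$
As $\kappa\to0$, we have $f_t\to\Phi_t$ on compact subsets of $\Omega$, uniformly in $(t,x)$. If the boundary is fixed, take $\varphi_{t,s}=\mathrm{id}$, and the convergence is uniform on $\overline\Omega$. In both cases,
$$\sup_tW_1((f_t)_\#\lambda,\lambda)\le\sup_t\int|f_t-\Phi_t|\,d\lambda\longrightarrow0 .$$

Let $\delta$ be given by Lemma 4 for the accuracy $\varepsilon/4$. Fix $\kappa$ so that the last supremum is at most $\delta/2$ and $|f_t-\Phi_t|\le\varepsilon/4$ on $C$. Lemma 3 gives a smooth family $g$ with $\|g-f\|\le\min\{\varepsilon/4,\delta/2\}$. Lemma 4 gives a smooth volume-preserving family $v$ with $\|v-g\|\le\varepsilon/4$. Lemma 5 gives the required $\Psi$, with $\|\Psi-v\|\le\varepsilon/4$. ∎

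### D.5 Proof of Theorem 3

By uniform continuity, there is $\delta>0$ such that $W_1(\mu,\mu')\le\delta$ implies $|\Gamma(\mu,z)-\Gamma(\mu',z)|\le\varepsilon/3$ for all $z$. Take $\tau$ and $h_t$ from Lemma 1.

By Corollary 1, the maps $\Phi_t=\Phi_{\gamma_{h_t}}$ satisfy the hypotheses of Proposition 1. Let $\Psi$ be the resulting MLP for the accuracy $\varepsilon/3$. Let $q$ be an MLP, clipped to $K$, that approximates $(t,x,y)\mapsto p(\gamma_{h_t},x,y)$ within $\varepsilon/3$ on $I^k\times X$. Put
$$\Gamma^{\rm tran}(\mu,(x,y))=\big(\Psi(\tau(\mu),x),\ q(\tau(\mu),x,y)\big).$$

This map has the form (1), and $\|\Gamma^{\rm tran}-\Gamma\|_C\le\varepsilon$. Since $\tau(\mu)\in I^k$ for every $\mu\in\mathcal P(X)$, its position map is always a volume-preserving homeomorphism of $\overline\Omega$. By Corollary 1, it is graph-preserving and non-merging. ∎

## E Proofs in Section 5

### E.1 Proof of Lemma 2

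Since $J_{\Gamma^*}(a)=a$, formula (2) gives
$$|p(\gamma_a,x,a)-a|\le\varepsilon\qquad\text{for all }x\in\overline\Omega.\tag{10}$$
Fix $x_0\in\overline\Omega$ and $b\in K$ with $|b-a|\ge L$. Put $h_j(x)=a+(1-j|x-x_0|)_+(b-a)$, so that $\gamma_{h_j}\to\gamma_a$.

The graph of $J_{\Gamma^*}(h_j)$ contains $(\Theta_{\gamma_{h_j}}(x_0),b)$. By (2), some $z_j\in\mathbf G(h_j)$ is sent by $\Gamma(\gamma_{h_j},\cdot)$ to within $\varepsilon$ of this point. Let $(x,y)$ be a limit point of $(z_j)$. Then $x=x_0$ or $y=a$, and
$$|\Phi_{\gamma_a}(x)-\Theta_{\gamma_a}(x_0)|\le\varepsilon,\qquad|p(\gamma_a,x,y)-b|\le\varepsilon .$$
Since $2\varepsilon<L$, the second inequality and (10) show that $p(\gamma_a,x,y)\ne p(\gamma_a,x,a)$. Hence $y\ne a$ and $x=x_0$. Both assertions follow. ∎

### E.2 Homeomorphisms without bi-Lipschitz approximations

Let $d=4$. Call an embedding between smooth 4-manifolds *approximable on* an open set $V$ if, on each open $V'\Subset V$, it is a uniform limit of LIP embeddings of $V'$. Let $\mathcal A$ be the set of homeomorphisms of $\overline\Omega$ that are approximable on $\Omega$. It is closed under composition and uniform limits, and by (F) under inversion. Thus it is a closed subgroup, and it contains the diffeomorphisms.

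**Lemma 6.** *The set $\mathcal H\setminus\mathcal A$ is open and dense in $\mathcal H$.*

*Proof.* The failure of local approximation is due to Donaldson and Sullivan [1989]. Steps 1 and 2 derive it in the form we need, and Step 3 adds the volume constraint.

**Step 1: Approximability is local.** Let $f:M_1\to M_2$ be a homeomorphism of closed smooth 4-manifolds. Suppose that it is approximable on $V_1$ and on $V_2$, where $V_2$ lies in a smooth chart. We show that it is approximable on $V_1\cup V_2$.

Given $V'\Subset V_1\cup V_2$, choose open sets $V_i'\Subset V_i''\Subset V_i$ with $\overline{V'}\subset V_1'\cup V_2'$. Take LIP embeddings $f^i_j\to f$ on $V_i''$. Choose an open set $W$ with
$$\overline{V_1'}\cap\overline{V_2'}\subset W\Subset V_1''\cap V_2''.$$
By (F), the maps $g_j=(f^2_j)^{-1}f^1_j$ are defined on $W$ for large $j$. They are LIP embeddings converging to the inclusion.

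Apply (T3) in the chart, with $A$ a compact neighborhood of $\overline{V_1'}\cap\overline{V_2'}$ in $W$. The maps $g_j$ and $g_j'$ agree outside $A'$. By (F), for large $j$ each of them sends $A'$ into the image of the other, so $g_j(W)=g_j'(W)$. Hence $\tilde g_j=(g_j')^{-1}g_j$ is a LIP homeomorphism of $W$ supported in $A'$. Extend it by the identity. Then $\tilde g_j\to\mathrm{id}$ uniformly, and $\tilde g_j=g_j$ on $V_1'\cap V_2'$ for large $j$.

Define $f_j=f^1_j$ on $V_1'$ and $f_j=f^2_j\tilde g_j$ on $V_2'$. These definitions agree on the overlap. The map $f_j$ is a LIP embedding on each $V_i'$, and $f_j\to f$ uniformly.

It is also injective on $\overline{V'}$ for large $j$. Otherwise, a subsequence of colliding pairs would converge to a single point, because $f$ is injective. The pairs would then lie in one $V_i'$, which is impossible.

**Step 2: A compactly supported example.** Let $f$ be a homeomorphism between the manifolds of (T4). If it were approximable near every point, Step 1 and compactness would give a LIP embedding $M_1\to M_2$. Its image would be open and closed, so it would be a bi-Lipschitz homeomorphism, contrary to (T4).

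Hence there is a point near which $f$ is not approximable. Pass to charts in which $f$ preserves orientation, apply (T1), and rescale. We obtain a homeomorphism $F\notin\mathcal A$ with compact support in $\Omega$.

**Step 3: A volume-preserving example.** Suppose that $\mathcal H\subset\mathcal A$. The measure $\nu=F_\#\lambda$ is nonatomic, positive on nonempty open sets, and zero on $\partial\Omega$. Divide $\overline\Omega$ into a grid of small boxes $R$ with $\nu(\partial R)=0$.

Choose $\chi_R\in C_c^\infty(\operatorname{int}R)$ with $0\le\chi_R\le1$, and put
$$\rho=1+\sum_R\frac{\nu(R)-\lambda(R)}{\int\chi_R\,d\lambda}\,\chi_R .$$
Since $\nu(R)>0$, we have $\rho>0$ when each $\int\chi_R\,d\lambda$ is close enough to $\lambda(R)$. The measures $\rho\lambda$ and $\nu$ give each box the same mass.

By (T5), there is a homeomorphism $\theta$ that preserves each box, fixes its boundary, and satisfies $\theta_\#\nu=\rho\lambda$. By (T6) and (6), there is a diffeomorphism $g$, compactly supported in $\Omega$, with $g_\#\lambda=\rho\lambda$. Then $g^{-1}\theta F\in\mathcal H\subset\mathcal A$, so $\theta F\in\mathcal A$. As the mesh tends to zero, $\theta F\to F$ uniformly. This gives $F\in\mathcal A$, a contradiction.

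**Step 4: Density.** Take $\Theta\in\mathcal H\setminus\mathcal A$ and extend it by the identity. Its rescalings $\Theta_{(r)}$ also lie in $\mathcal H\setminus\mathcal A$, and they converge to the identity as $r\to0$. Every $v\in\mathcal H\cap\mathcal A$ is therefore the limit of $\Theta_{(r)}v\in\mathcal H\setminus\mathcal A$. Openness holds because $\mathcal A$ is closed. ∎

### E.3 Proof of Theorem 4

Let $\Theta\in\mathcal H\setminus\mathcal A$. There are an open set $V\Subset\Omega$ and $\varepsilon_0\in(0,L/2)$ such that
$$\sup_V|\Psi-\Theta|\ge\varepsilon_0\qquad\text{for every LIP embedding }\Psi:V\to\mathbb R^4.\tag{11}$$
Put $C=\overline V$. Let $\Gamma$ be graph-preserving with $\Gamma(\gamma_0,\cdot)$ Lipschitz, and write it in the form (3).

Suppose that $\|\Gamma-\Gamma_\Theta\|_C<\varepsilon_0$. Then $\sup_V|\Phi_{\gamma_0}-\Theta|<\varepsilon_0$. Also $|p(\gamma_0,x,y)-y|<L/2$ on $V\times K$, so $p(\gamma_0,x,\cdot)$ is nonconstant for every $x\in V$. If instead $\Delta(\Gamma,\Gamma_\Theta)<\varepsilon_0$, Lemma 2 gives the same two conclusions.

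In either case, Theorem 2 shows that $\Phi_{\gamma_0}|_V$ is a LIP embedding. This contradicts (11). By Lemma 6, the set of such $\Theta$ is open and dense in $\mathcal H$. ∎
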